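# Individually Fair Clustering Is Hard in the Plane and Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is individually fair, or individual preference stable, if no data point has a smaller average distance to another cluster than to the rest of its own. Kleindessner, Awasthi and Morgenstern proved that the existence of such a clustering is NP-hard to decide in general metric spaces, whereas on the real line one always exists. We strengthen their hardness theorem in two ways. First, the problem is strongly NP-hard in the Euclidean plane, for every fixed number $k\ge2$ of clusters. This is optimal in both the dimension and $k$. Second, in general metric spaces with $k$ part of the input, it is NP-hard to find a clustering that is fair up to any factor below $17/16$, even if an exactly fair one exists. Unless P = NP, this rules out the approximation scheme that Aamand et al. asked for.

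## 1 Introduction

When people are divided into groups and each group receives its own treatment, every person has an interest in belonging to the group that resembles them most. Kleindessner et al. (2020) turned this interest into a notion of individual fairness, measuring resemblance by average distance. They showed that fair clusterings need not exist, and that deciding their existence is NP-hard for metric data and two clusters.

There are two common responses to such a result. One is to exploit geometry. The known reduction prescribes all pairwise distances freely, so it says nothing about data with few numerical features. With a single feature, a fair clustering can always be computed efficiently. A teacher can therefore split a class fairly according to one test score, but the complexity of doing so according to two scores has been open. The other response is to allow a small multiplicative violation of fairness. Some constant factor is always achievable (Aamand et al., 2023), and it has been open whether one can come arbitrarily close to the best factor for the given data set.

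We show that both responses have limits:

- For every fixed $k\ge2$, it is NP-hard to decide whether a set of points in the Euclidean plane has a fair $k$-clustering. This holds for distinct points with polynomially bounded integer coordinates.
- For general metrics and $k$ part of the input, it is NP-hard to distinguish data sets with a fair $k$-clustering from data sets on which every $k$-clustering violates fairness by a factor of at least $17/16$.

## 2 Fairness Notion

Let $\mathcal D$ be a set of $N$ points with a metric $d$, and let $[l]=\{1,\dots,l\}$. A $k$-clustering is a partition of $\mathcal D$ into $k$ non-empty clusters. The cluster containing $x$ is denoted by $C(x)$.

**Definition 1 (Fair and $t$-fair clustering; Kleindessner et al., 2020; Ahmadi et al., 2022).** A clustering is *$t$-fair* if, for every $x$ with $|C(x)|\ge2$ and every cluster $C\ne C(x)$,

$$\frac1{|C(x)|-1}\sum_{y\in C(x)}d(x,y)\ \le\ \frac t{|C|}\sum_{y\in C}d(x,y).\tag{1}$$

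A $1$-fair clustering is called *individually fair*, or just *fair*.

We call the left side of (1) the *cost* of $x$. The point $x$ does not count towards its own cost. As a consequence, two nearly identical points can hardly ever be separated, since each would be attracted by the other's cluster. This will let us simulate weighted points by groups of ordinary ones.

### 2.1 Related Work and Concepts

**Exact Fairness.** The closest earlier result is Theorem 1 of Kleindessner et al. (2020): NP-hardness for $k=2$ and a metric given by its distance matrix. It also appears in Ahmadi et al. (2022), who rename the notion individual preference (IP) stability. They compute a fair clustering in time $O(kN)$ on the line, and in polynomial time for tree metrics with $k=2$. We know of no earlier hardness result in any fixed dimension. For comparison, planar $k$-means is NP-hard when $k$ is part of the input (Mahajan et al., 2012), but solvable in polynomial time for fixed $k$ (Inaba et al., 1994).

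**Approximate Fairness.** Aamand et al. (2023) compute an $O(1)$-fair $k$-clustering in every metric space. They ask which further metrics allow for efficient exact algorithms. They also ask whether a $(1+\varepsilon)t^*$-fair $k$-clustering can be found in polynomial time, where $t^*$ is the best factor for the given instance. Mosenzon and Vakilian (2024) achieve $O(t^*)$. Conditions that require (1) to hold with a margin go back to Balcan et al. (2008) and Daniely et al. (2012). The latter also prove hardness for a variant with a margin and a lower bound on cluster sizes.

**Hedonic Games and Borrowed Techniques.** Fair clusterings resemble Nash stable outcomes of fractional hedonic games and their variants (Brandl et al., 2015; Monaco et al., 2020; de la Haye et al., 2026). Building a reduction around a small instance without a stable outcome is a standard idea in that area. Our use of a few auxiliary points, whose placements are excluded case by case, follows Kleindessner et al. (2020). We also use three classical devices: wiring a planar formula on a grid, the multipole expansion of potential theory, and packing two equations into one as in reductions to Subset Sum.

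## 3 NP-Hardness in the Euclidean Plane

In this section, $d$ is the Euclidean metric and the input consists of the coordinates of the data points. Our main result is the following.

**Theorem 1 (Strong NP-hardness in the plane).** *For every fixed $k\ge2$ there is a constant $c$ such that, given a set $\mathcal D\subseteq\mathbb Z^2$ of $N$ points with coordinates of absolute value at most $N^c$, it is NP-hard to distinguish between the following cases:*

1. *$\mathcal D$ has an individually fair $k$-clustering.*
2. *$\mathcal D$ has no $(1+1/N)$-fair $k$-clustering.*

The proof, given in Appendices A to C, passes through two intermediate problems.

The first is combinatorial. A *window* is either a *domino* (two points of $\mathbb Z^2$ at distance one) or a *block* (the four corners of a unit square of $\mathbb Z^2$). An instance of the *window problem* consists of $L$ in unary, a set of windows in $[L]^2$, and prescribed signs for some points of $[L]^2$. A solution is a vector $s\in\{\pm1\}^{[L]^2}$ that has the prescribed signs and satisfies $\sum_{v\in W}s_v=0$ for every given window $W$.

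**Lemma 1 (Balancing windows).** *Deciding whether an instance of the window problem has a solution is NP-hard.*

The second problem is an idealized form of fair clustering into two equal halves. Let $X$ be a finite set of *sites* in the plane with positive integer weights $w(x)$. For a *signing* $\sigma:X\to\{\pm1\}$, let

$$u_\sigma(z)=-\sum_{x\in X}w(x)\sigma(x)\,|z-x|.$$

We call $\sigma$ *balanced* if $\sum_x w(x)\sigma(x)=0$. In that case, $u_\sigma(z)>0$ means that $z$ is on average closer to the positive sites than to the negative ones. The *margin* of $\sigma$ is $\min_{x\in X}\sigma(x)u_\sigma(x)$.

**Lemma 2 (Weighted bisection).** *Given $X\subseteq\mathbb Z^2$ and $w$, with all numbers in unary, it is NP-hard to distinguish between the following cases:*

- *(Y) Some balanced signing has margin at least $1$.*
- *(N) Every balanced signing has margin at most $-1$.*

The difficulty here is that every site influences every other one, and distances do not decay. We therefore arrange the sites in small rings of sixteen. If the signs alternate around a ring, its contribution to $u_\sigma$ decays like the inverse seventh power of the distance. Such rings interact almost only with their neighbors, and they can both store a sign and test a window.

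It remains to enforce balance, which Definition 1 does not require. Six distant points suffice.

**Lemma 3 (Enforcing balance).** *From $(X,w)$ as in Lemma 2 one can compute in polynomial time a set $\mathcal D\subseteq\mathbb Z^2$ of $N$ points with coordinates of size $O(N^4)$ such that the following holds. In case (Y), $\mathcal D$ has a fair $2$-clustering. In case (N), it has no $(1+1/N)$-fair $2$-clustering.*

Together with the results on the line, Theorem 1 determines for which dimensions and which fixed $k$ the Euclidean problem is hard. If the dimension or $k$ equals one, a fair clustering exists and can be found efficiently. In all other cases, deciding existence is strongly NP-hard.

## 4 Hardness of Approximation

The factor in Theorem 1 tends to one as $N$ grows. For general metrics and a variable number of clusters, we obtain a constant factor. Here the input consists of a distance matrix and $k$.

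**Theorem 2 (NP-hardness of approximate fairness).** *Given a finite metric space $(\mathcal D,d)$ and $k$, it is NP-hard to distinguish between the following cases:*

1. *$\mathcal D$ has an individually fair $k$-clustering.*
2. *$\mathcal D$ has no $t$-fair $k$-clustering for any $t<17/16$.*

*This holds even if all non-zero distances lie in $\{13,14,15,17,26\}$.*

We prove Theorem 2 in Appendix D by a reduction from 3-SAT. The data set contains $k$ mutually distant anchors, and we show that every cluster receives exactly one of them. One further point is forced to be alone with its anchor. This pair is an attractive alternative for all points that represent clauses, so each clause has to share its cluster with a variable that satisfies it.

In the first case of Theorem 2 we have $t^*\le1$, and in the second $t^*\ge17/16$. Hence, unless P = NP, no polynomial-time algorithm finds a $(1+\varepsilon)t^*$-fair $k$-clustering for any $\varepsilon<1/16$. This answers the question of Aamand et al. (2023) about an approximation scheme in the negative.

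## 5 Discussion

We showed that the tractability of individually fair clustering on the line does not survive the addition of a second coordinate, even for two clusters. We also showed that in general metrics a small constant violation of fairness does not remove the hardness.

Several questions are left open. We do not claim that $17/16$ is optimal, and it is far below the published algorithmic guarantees. The proof of Theorem 2 uses a non-Euclidean metric, and we do not know whether a constant factor is hard in the plane when $k$ is part of the input. Finally, our rings rely on the rotational symmetry of the Euclidean norm, so the planar Manhattan and Chebyshev metrics would need a different construction.

# Appendix

## A Proof of Lemma 1

We use two published results.

- The following problem is NP-complete (Moore and Robson, 2001). We are given clauses of three unnegated variables each, such that every variable occurs in three clauses and the variable–clause incidence graph is planar. We ask for an assignment that makes exactly one variable of each clause true.
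- A planar graph of maximum degree at most four can be drawn in polynomial time on a grid of polynomial size. Vertices become distinct grid points, and edges become grid paths that meet only in common endpoints (Valiant, 1981; Tamassia and Tollis, 1989).

Substitute $s_v=(-1)^{v_1+v_2}(2y_v-1)$ with $y_v\in\{0,1\}$. A domino then requires its two $y$-values to be equal. A block requires its two diagonals to have the same sum of $y$-values.

Draw the incidence graph on the grid, scale the drawing by five, and make every unit step of every path a domino. Now consider a clause vertex. Choose local coordinates in which it is $(0,0)$ and its paths leave to the east, north and west. We make the following changes:

1. Delete the four dominoes containing $(0,0)$ or $(-1,0)$.
2. Add the blocks $\{0,1\}^2$ and $\{-1,0\}^2$.
3. Add the dominoes $\{(-1,-1),(-2,-1)\}$ and $\{(-2,-1),(-2,0)\}$.
4. Prescribe $y_{(1,1)}=y_{(0,-1)}=0$ and $y_{(-1,0)}=1$.

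Because of the scaling, these changes touch no other path and do not interfere with the changes at other clauses. The paths carry the values of the clause's three variables to $(1,0)$, $(0,1)$ and $(-2,0)$. The new windows say that

$$y_{(0,0)}=y_{(1,0)}+y_{(0,1)},\qquad y_{(0,0)}+y_{(-1,-1)}=1,\qquad y_{(-1,-1)}=y_{(-2,-1)}=y_{(-2,0)}.$$

These equations can be satisfied if and only if exactly one of the three variables is true. Finally, translate the construction into a square $[L]^2$ and convert the prescribed $y$-values into signs. $\square$

## B Proof of Lemma 2

### B.1 Rings

Identify $\mathbb R^2$ with $\mathbb C$ and let $\omega=e^{i\pi/8}$. The *ring* with center $q$ and radius $r$ consists of the sites $q+r\omega^j$, $j\in\mathbb Z/16\mathbb Z$. If these sites have weight one and sign pattern $\xi\in\{\pm1\}^{16}$, the ring contributes $r\,g_\xi((z-q)/r)$ to $u_\sigma(z)$, where

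$$g_\xi(z)=-\sum_{j=0}^{15}\xi_j\,|z-\omega^j|.$$

Let $\xi^*_j=(-1)^j$ be the alternating pattern, and let $g=g_{\xi^*}$.

**Lemma 4 (Properties of rings).** *There are constants $\kappa,\lambda,\varepsilon_0>0$ and $r_0\in(0,1/2)$, and a set $Z$ of twenty points of modulus less than $r_0$, such that:*

*(a) $g(\omega^j)=(-1)^j\kappa$ for all $j$.*

*(b) $g(z)=\lambda\cos(8\arg z)\,|z|^{-7}+O(|z|^{-9})$ for $|z|\ge2$. In particular, $g$ is bounded.*

*(c) $g$ vanishes on $Z$ and is $(\kappa/2)$-Lipschitz on the disc $|z|\le r_0$.*

*(d) If $\xi\ne\pm\xi^*$, then $\max_{z\in Z}|g_\xi(z)+\ell(z)|\ge\varepsilon_0$ for every affine function $\ell:\mathbb R^2\to\mathbb R$.*

**Proof.** (a) We have $g(\omega z)=-g(z)$. Summing a geometric series gives

$$g(1)=-2\sum_{j=0}^{15}(-1)^j\sin\frac{j\pi}{16}=-2\operatorname{Im}\frac2{1+e^{i\pi/16}}=2\tan\frac\pi{32}=:\kappa.$$

(b) Write $(1-\zeta)^{1/2}=\sum_{a\ge0}c_a\zeta^a$. Then $|c_a|\le1$, and $c_a<0$ for $a\ge1$. For $|z|\ge2$,

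$$|z-\omega^j|=|z|\sum_{a,b\ge0}c_ac_b\,\omega^{j(a-b)}z^{-a}\bar z^{-b}.$$

The sum $\sum_j(-1)^j\omega^{j(a-b)}$ equals $16$ if $a-b\equiv8\pmod{16}$, and $0$ otherwise. Apart from $(8,0)$ and $(0,8)$, all surviving pairs have $a+b\ge10$. This proves (b) with $\lambda=-32c_8$.

(c) and (d) For $j\in[8]$, let $\varphi_j=(2j-1)\pi/16$ and $h_j(\tau)=(1-2\tau\cos\varphi_j+\tau^2)^{1/2}$. For real $\tau$,

$$g_\xi(\tau e^{i\pi/16})=-\sum_{j=1}^8(\xi_j+\xi_{1-j})h_j(\tau),\qquad g_\xi(\tau e^{-i\pi/16})=-\sum_{j=1}^8(\xi_{-j}+\xi_{j-1})h_j(\tau).\tag{2}$$

Thus $g$ vanishes on two lines through the origin. Since $g$ is smooth near the origin, its gradient there is zero. We can therefore choose $r_0$ so that the Lipschitz bound holds.

The function $h_j''(\tau)=\sin^2\varphi_j\,(1-2\tau\cos\varphi_j+\tau^2)^{-3/2}$ extends holomorphically to the open unit disc. Among $h_1'',\dots,h_8''$, it is the only one that is unbounded as $\tau\to e^{i\varphi_j}$. By the identity theorem, these eight functions are linearly independent on $(0,r_0)$. Hence so are the ten functions $1,\tau,h_1,\dots,h_8$. By continuity, they remain independent on some set of ten rational numbers in $(0,r_0)$. Let $Z$ consist of the points $\tau e^{\pm i\pi/16}$ for these ten numbers. Then (c) holds.

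Suppose that $g_\xi$ agrees on $Z$ with an affine function. By (2) and linear independence, $\xi_j=-\xi_{1-j}$ and $\xi_j=-\xi_{-1-j}$ for all $j$. So $\xi$ has period two and $\xi_1=-\xi_0$, that is, $\xi=\pm\xi^*$. For each of the finitely many other patterns, the vector $g_\xi|_Z$ has positive distance from the subspace of restrictions of affine functions. This gives (d). $\square$

### B.2 The Construction

Consider an instance of the window problem. Enlarging $L$ does not change the answer, so we may assume that $L$ exceeds any given constant. Asymptotic notation refers to $L\to\infty$. Let $\delta=L^{-3}$ and $\gamma=\lambda\delta^8$.

For a window $W$, let $q_W$ be its center and let $r_W\in\{1/2,1/\sqrt2\}$ be the distance from $q_W$ to the points of $W$. Set $\mu_W=\gamma r_W^{-7}$, so that $11\gamma\le\mu_W\le128\gamma$.

For now, all sites have weight one and real coordinates, and some sites are *pinned* to a sign. We use three kinds of rings:

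| Ring | One for every | Center | Radius | Pinned to |
|---|---|---|---|---|
| switch | $v\in[L]^2$ | $v$ | $\delta$ | $s_v\xi^*$ if $s_v$ is prescribed, otherwise not pinned |
| guard of $v$ | $v\in[L]^2$, $z\in Z$ | $v+\delta z$ | $\delta^2$ | $\xi^*$ |
| meter | given window $W$ | $q_W$ | $\mu_W/\kappa$ | $\xi^*$ |

The number of sites is $m=O(L^2)$, so $m\delta=o(1)$. Grid points and window centers have mutual distances at least $1/2$.

A signing is *admissible* if it agrees with all pins. It is *regular* if, in addition, the switch at every $v$ has pattern $s_v\xi^*$ for some $s_v\in\{\pm1\}$.

*Claim 1: Let $\sigma$ be regular. Then $\sigma(x)u_\sigma(x)\ge\gamma$ at all sites of switches and guards. If $\sum_{v\in W}s_v=0$, the same holds at all sites of the meter of $W$. Otherwise, $\sigma(x)u_\sigma(x)\le-\gamma$ at some site of that meter.*

By Lemma 4(a), a ring of radius $r$ contributes $\kappa r$ to $\sigma(x)u_\sigma(x)$ at each of its own sites $x$. By Lemma 4(b), it contributes $O(r^8/R^7)$ at distance $R\ge2r$ from its center.

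Let $x$ belong to the switch at $v$. The guards of $v$ contribute $O(\delta^{16}/\delta^7)$, and all further rings contribute $O(m\delta^8)$. Hence $\sigma(x)u_\sigma(x)=\kappa\delta+o(\delta)\ge\gamma$.

Let $x$ belong to the guard with center $v+\delta z$. The point $(x-v)/\delta$ is at distance $\delta$ from $z$. By Lemma 4(c), the switch at $v$ therefore contributes at most $\kappa\delta^2/2$ in absolute value. The rings other than this switch and the guard itself contribute $O(\delta^9+m\delta^8)$. Hence $\sigma(x)u_\sigma(x)\ge\kappa\delta^2/2-o(\delta^2)\ge\gamma$.

Let $x$ belong to the meter of $W$. The guards and the other meters contribute $O(m\delta^{16})$. We apply Lemma 4(b) to the switches and use $|x-q_W|=O(\delta^8)$ to obtain

$$u_\sigma(x)=\sigma(x)\mu_W+\mu_W\sum_{v\in[L]^2}s_v\cos\big(8\arg(q_W-v)\big)\Big(\frac{r_W}{|q_W-v|}\Big)^7+O(m\delta^{10}).$$

For $v\in W$, the argument of $q_W-v$ is a multiple of $\pi/4$, so the summand equals $s_v$.

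To bound the other summands, map $v$ to $2(v-q_W)$ if $W$ is a domino, and to $(1+i)(v-q_W)$ if $W$ is a block. The points $v\notin W$ go to distinct Gaussian integers of modulus $|v-q_W|/r_W\ge\sqrt5$, and hence of maximum norm at least two. There are $8j$ Gaussian integers of maximum norm $j$. The absolute values of these summands thus add up to at most $\sum_{j\ge2}8j^{-6}<0.14$. Since $m\delta^{10}=o(\mu_W)$,

$$\sigma(x)u_\sigma(x)=\mu_W\Big(1+\sigma(x)\sum_{v\in W}s_v+\eta_x\Big)\qquad\text{with }|\eta_x|\le\tfrac14.$$

If the sum over $W$ is zero, this is at least $3\mu_W/4$. Otherwise the sum has absolute value at least two, because $|W|$ is even. At a site whose sign is opposite to that of the sum, the expression is then at most $-3\mu_W/4$. This proves Claim 1.

*Claim 2: Every admissible signing $\sigma$ with margin greater than $-\gamma$ is regular.*

Fix $v\in[L]^2$ and let $\xi$ be the pattern of its switch. Every guard has a positive site, where $u_\sigma>-\gamma$, and a negative site, where $u_\sigma<\gamma$. Since $u_\sigma$ is $m$-Lipschitz,

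$$|u_\sigma(v+\delta z)|\le\gamma+m\delta^2=o(\delta)\qquad\text{for all }z\in Z.$$

The switch at $v$ contributes $\delta g_\xi(z)$ to $u_\sigma(v+\delta z)$. The guards of $v$ contribute $O(\delta^2)$, because $g$ is bounded. Every other site $x$ has distance at least $1/4$ from $v$. By Taylor's theorem, $|v+\delta z-x|$ is then an affine function of $z$ up to an error of $O(\delta^2)$.

Summing and dividing by $\delta$, we find an affine function $\ell$ with $g_\xi+\ell=o(1)$ on $Z$. Lemma 4(d) yields $\xi=\pm\xi^*$, which proves Claim 2.

If the window instance has a solution, Claim 1 gives an admissible signing with $\sum_x\sigma(x)=0$ and margin at least $\gamma$. If it has none, the two claims show that every admissible signing has margin at most $-\gamma$.

### B.3 Integer Coordinates and Removal of the Pins

Scale the construction by $\delta^{-9}$ and move every site by at most one to a point of $\mathbb Z^2$. This can be done in polynomial time, since all constants in the coordinates are fixed algebraic numbers. The sites remain distinct, because their distances before scaling are $\Omega(\delta^8)$.

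Scaling turns $\gamma$ into $\lambda L^3$, and rounding changes every margin by at most $2m=O(L^2)$. So the two conclusions of Appendix B.2 hold with $2$ in place of $\gamma$. Let $X$ be the resulting set of sites, and let $\Delta$ be its diameter, rounded up.

Let $P$ be the set of pinned sites, let $\sigma_0(x)$ be the pin of $x\in P$, and fix $x_0\in P$. Define

$$\nu(x)=\begin{cases}\sigma_0(x),&x\in P\setminus\{x_0\},\\-(|P|-1)\,\sigma_0(x_0),&x=x_0,\\0,&x\notin P,\end{cases}\qquad H=2m\Delta,\qquad w(x)=H+\nu(x).$$

Since $\sum_x|\nu(x)|<2m\le H$, the weights are positive. For the same reason, $\sigma$ is balanced with respect to $w$ if and only if both $\sum_x\sigma(x)=0$ and

$$\sum_x\nu(x)\sigma(x)=\sum_{x\in P}\big(\sigma_0(x)\sigma(x)-\sigma_0(x_0)\sigma(x_0)\big)=0.$$

All non-zero terms of the last sum have the same sign. Hence it vanishes if and only if $\sigma$ or $-\sigma$ is admissible. Note that $\sigma$ and $-\sigma$ have the same margin.

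Finally, the margin with respect to $w$ differs from $H$ times the unweighted margin by at most $\Delta\sum_x|\nu(x)|\le H$. A solvable window instance therefore gives a balanced signing of margin at least $H$. For an unsolvable one, every balanced signing has margin at most $-H$. All numbers are polynomial in $L$. $\square$

## C Proof of Lemma 3 and Theorem 1

### C.1 Six Auxiliary Points

Let

$$p_1=(10,0),\qquad p_2=(19,0),\qquad p_3=(9,13),$$

with norms $10$, $19$ and $\sqrt{250}$. Set $F_+=\{p_1,p_2,p_3\}$, $F_-=-F_+$ and $F=F_+\cup F_-$. For $p\in F$ and $G\subseteq F$, define

$$e(p,G)=\sum_{q\in G\setminus\{p\}}\big(|p-q|-|p|\big).$$

The summands for $p\in F_+$, rounded to one decimal, are:

| | $q=p_1$ | $p_2$ | $p_3$ | $-p_1$ | $-p_2$ | $-p_3$ |
|---|---|---|---|---|---|---|
| $p=p_1$ | | $-1$ | $3.0$ | $10$ | $19$ | $13.0$ |
| $p=p_2$ | $-10$ | | $-2.6$ | $10$ | $19$ | $11.9$ |
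| $p=p_3$ | $-2.8$ | $0.6$ | | $7.2$ | $15.1$ | $15.8$ |

We need two properties:

- (F1) $e(p,F_-)>e(p,F_+)$ for all $p\in F_+$.
- (F2) For every non-empty $G\subseteq F$, there is a point $p\in G$ with $e(p,G)>0$ or a point $p\in F\setminus G$ with $e(p,G)<0$.

Property (F1) can be read off the table. For (F2), suppose first that $G$ meets both $F_+$ and $F_-$. If $G$ contains $p_1$ or $p_3$, that point has $e(p,G)>0$. Otherwise $G\cap F_+=\{p_2\}$, and $e(p_2,G)>0$. By symmetry, it remains to consider $G\subseteq F_+$:

| $G$ | $\{p_1\}$ | $\{p_2\}$ | $\{p_3\}$ | $\{p_1,p_2\}$ | $\{p_1,p_3\}$ | $\{p_2,p_3\}$ | $F_+$ |
|---|---|---|---|---|---|---|---|
| $p$ | $p_2$ | $p_1$ | $p_2$ | $p_3$ | $p_1$ | $p_3$ | $p_1$ |
| $e(p,G)$ | $-10$ | $-1$ | $-2.6$ | $-2.2$ | $3.0$ | $0.6$ | $2.0$ |

### C.2 Proof of Lemma 3

Let $S$ be the least integer that bounds both the total weight and all norms $|x|$, $x\in X$. We write $O^*(f)$ for a quantity whose absolute value is at most $f$ times a fixed polynomial in $S$. Let $T$ be an integer given by a sufficiently large polynomial in $S$. The polynomials hidden in $O^*$ do not depend on this choice.

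The data set $\mathcal D$ consists of:

- for every $x\in X$, a *cloud* $\{x+(jT^{-5},0):j\in[T^2w(x)]\}$;
- the six *satellites* $T^3p$, $p\in F$.

The points of a cloud are within $\rho=S/T^3$ of each other and of their site, so the clouds are disjoint. We have $T^2\le N\le2ST^2$. Multiplying all coordinates by $T^5$ makes them integers of size $O(T^8)=O(N^4)$ and does not affect fairness. We analyze the unscaled set.

For a $2$-clustering $(A,B)$, let

$$\alpha(y)=\frac1{|A|}\sum_{z\in A}|y-z|,\qquad\beta(y)=\frac1{|B|}\sum_{z\in B}|y-z|.$$

Both functions are $1$-Lipschitz. The clustering is $t$-fair if and only if

$$\alpha\le t\Big(1-\frac1{|A|}\Big)\beta\ \text{ on }A\qquad\text{and}\qquad\beta\le t\Big(1-\frac1{|B|}\Big)\alpha\ \text{ on }B.\tag{3}$$

This includes singleton clusters, for which both sides are zero.

Let $R_A$ and $R_B$ be the sums of $|p|$ over the satellites $T^3p$ in $A$ and in $B$, respectively. If no cloud is split, the clustering defines a signing $\sigma$ that is positive for the clouds in $A$. For $y$ in the cloud of $x$, we then have

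$$|B|\beta(y)-|A|\alpha(y)=T^2u_\sigma(x)+T^3(R_B-R_A)+O^*(1).\tag{4}$$

Indeed, replacing cloud points by their sites causes a total error of at most $2N\rho$, and $|y-T^3p|=T^3|p|+O(S)$.

**"Case (Y) ⇒ fair 2-clustering"**

Let $\sigma$ be balanced with margin at least one. Let $A$ consist of the positive clouds and $T^3F_+$, and let $B$ be the rest. Then $|A|=|B|$ and $R_A=R_B$. By (3) and symmetry, it suffices to show that

$$|B|\beta(y)-|A|\alpha(y)\ge\beta(y)\qquad\text{for all }y\in A.$$

If $y$ is a cloud point, the left side is at least $T^2-O^*(1)$ by (4), while $\beta(y)=O^*(T)$.

If $y=T^3p$ with $p\in F_+$, every cloud point is at distance $T^3|p|+O(S)$ from $y$. Both clusters contain equally many cloud points, so the left side equals

$$T^3\big(|p|+e(p,F_-)-e(p,F_+)\big)+O^*(T^2).$$

Since $\beta(y)=T^3|p|+O^*(T)$, the inequality follows from (F1).

**"$(1+1/N)$-fair 2-clustering ⇒ not case (N)"**

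Let $(A,B)$ be $t$-fair for $t=1+1/N$. Since $t(1-1/N)<1$, condition (3) implies

$$\alpha\le\beta\ \text{ on }A,\qquad\beta\le\alpha\ \text{ on }B.\tag{5}$$

*Claim 1: No cloud is split.*

By symmetry, assume $|A|\le N/2$. Suppose that $y\in A$ and $y'\in B$ lie in the same cloud. By (3), $\alpha(y)\le t(1-2/N)\beta(y)\le(1-1/N)\beta(y)$. By (5),

$$\beta(y)\le\beta(y')+\rho\le\alpha(y')+\rho\le\alpha(y)+2\rho.$$

Together these give $\alpha(y)\le\beta(y)\le2N\rho=O^*(1/T)$. But one of the clusters contains a satellite, and the average distance from $y$ to that cluster is at least $T^3/N\ge T/(2S)$. This is a contradiction.

*Claim 2: Both clusters contain a cloud.*

Otherwise we may assume that $B=T^3G$ for a non-empty $G\subseteq F$. Choose $p$ according to (F2). The average distance from $T^3p$ to $A\setminus\{T^3p\}$ is $T^3|p|+O^*(T)$. Its average distance to $B\setminus\{T^3p\}$ is

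$$T^3\Big(|p|+\frac{e(p,G)}{|G\setminus\{p\}|}\Big),$$

where $G\setminus\{p\}\neq\emptyset$ because $e(p,G)\ne0$. In both cases of (F2), the cost of $T^3p$ exceeds its average distance to the other cluster by a factor bounded away from one. This contradicts $t\le1+T^{-2}$.

*Claim 3: The signing $\sigma$ defined by $(A,B)$ is balanced, and $R_A=R_B$.*

Let $w_A,w_B\ge1$ be the total weights of the positive and the negative sites. At every cloud point $y$,

$$\alpha(y)=\frac{T^3R_A+O^*(T^2)}{T^2w_A+O(1)}=T\frac{R_A}{w_A}+O^*(1),\qquad\beta(y)=T\frac{R_B}{w_B}+O^*(1).$$

Applying (5) to one cloud point of each cluster gives

$$R_Aw_B-R_Bw_A=O^*(1/T).\tag{6}$$

The left side has the form $M_1+M_2\sqrt{250}$ with integers $M_1,M_2$ of size $O(S)$. Here $M_2=l\,w_B-(2-l)\,w_A$, where $l\in\{0,1,2\}$ is the number of satellites $\pm T^3p_3$ in $A$. If $(M_1,M_2)\ne(0,0)$, the irrationality of $\sqrt{250}$ gives

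$$\big|M_1+M_2\sqrt{250}\big|=\frac{|M_1^2-250M_2^2|}{|M_1-M_2\sqrt{250}|}=\Omega(1/S),$$

contradicting (6). So $M_1=M_2=0$. Since $w_A,w_B>0$, the equation $M_2=0$ forces $l=1$ and $w_A=w_B$. As the left side of (6) is zero, also $R_A=R_B$.

*Claim 4: The margin of $\sigma$ is greater than $-1$.*

By Claim 3, $|A|$ and $|B|$ differ by at most six. Let $\sigma(x)=1$ and let $y$ be in the cloud of $x$. By (4) and (5),

$$T^2u_\sigma(x)+O^*(1)=|B|\beta(y)-|A|\alpha(y)\ge-6\beta(y).$$

Since $\beta(y)=O^*(T)$, we obtain $u_\sigma(x)>-1$. The case $\sigma(x)=-1$ is symmetric.

Claims 3 and 4 exclude case (N). $\square$

### C.3 Proof of Theorem 1

For $k=2$, the theorem follows from Lemmas 2 and 3.

To pass from $k$ to $k+1$, let $\mathcal D$ have $N$ points and diameter $\Delta$. Add an integer point $z$ whose distance from every point of $\mathcal D$ exceeds $2N\Delta$. This can be done while increasing the size of the coordinates by a factor of $O(N)$.

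Let $t\in[1,2]$. A point that shares its cluster with $z$ has cost greater than $2\Delta$, while its average distance to any other cluster is at most $\Delta$. Hence $z$ is a singleton in every $t$-fair $(k+1)$-clustering. Conversely, adding the cluster $\{z\}$ to a $t$-fair clustering of $\mathcal D$ keeps it $t$-fair.

So $\mathcal D\cup\{z\}$ has a $t$-fair $(k+1)$-clustering if and only if $\mathcal D$ has a $t$-fair $k$-clustering. Since $1+1/(N+1)<1+1/N$, both cases of the theorem are preserved. $\square$

## D Proof of Theorem 2

We reduce from the satisfiability problem for CNF formulas with the following properties:

- Every clause has at most three literals, on distinct variables.
- Every variable occurs in at most three clauses, and every literal in at most two.
- Any two clauses have at most one variable in common.

This version is NP-hard by the transformation of Tovey (1984). Take a 3-SAT formula in which no clause repeats a variable, and list every clause three times. Then replace the $r\ge3$ occurrences of each variable by new variables $v_1,\dots,v_r$, and add the clauses $(v_j\vee\neg v_{j+1})$, with indices modulo $r$. These clauses force the copies to be equal, and the resulting formula has all three properties.

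Let $\Phi$ be such a formula. A map $f$ from clauses to variables is *consistent* if $f(K)$ occurs in $K$ for every clause $K$, and clauses with the same image $v$ contain $v$ with the same sign. Clearly, $\Phi$ is satisfiable if and only if a consistent map exists.

The data set consists of the variables and clauses of $\Phi$, which we call *formula points*, a point $\star$, and $k$ *anchors*. Here $k$ is the number of formula points plus two. The distance between two distinct points is

$$d=\begin{cases}
13&\text{between }\star\text{ and an anchor},\\
14&\text{between a clause and a variable occurring in it},\\
15&\text{between }\star\text{ and a clause},\\
17&\text{between an anchor and a formula point},\\
17&\text{between two clauses with a common literal},\\
26&\text{otherwise}.
\end{cases}$$

All these values lie in $[13,26]$, so $d$ is a metric.

**"Satisfying assignment ⇒ fair $k$-clustering"**

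Choose a consistent map $f$ whose image is as large as possible. For every variable $v$, form a cluster $C_v$ consisting of $v$, one anchor, and the at most two clauses in $f^{-1}(v)$. Form a cluster $C_\star$ consisting of $\star$ and one anchor. The remaining anchors are singletons. This gives $k$ clusters, and we check (1) for every point that is not a singleton.

- The two points of $C_\star$ have cost $13$, which is the smallest non-zero distance.
- The anchor in $C_v$ has cost $17$. Its average distance to $C_\star$ is $19.5$, and it has distance at least $17$ from every other point except $\star$.
- A variable $v$ has cost at most $17$. The only other points at distance less than $17$ from $v$ are clauses, at distance $14$. Any other cluster containing clauses has at most two of them, and also a variable at distance $26$ from $v$. So the average distance from $v$ to every other cluster is at least $17$.
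- A clause $K$ has cost $15.5$ if it is the only clause in its cluster, and $16$ otherwise. Its average distance is $16$ to $C_\star$ and $17$ to a singleton. In another cluster $C_v$, all points except possibly $v$ are at distance at least $17$ from $K$. Hence the average distance from $K$ to $C_v$ is at least $15.5$. It is below $16$ only if $v$ occurs in $K$ and $f^{-1}(v)=\emptyset$. In that case $K$ has cost $15.5$, since otherwise redefining $f(K)=v$ would give a consistent map with a larger image.

**"$t$-fair $k$-clustering with $t<17/16$ ⇒ satisfying assignment"**

Note that $13t<14$, $16t<17$ and $17t<18.1$. There are fewer than $k$ non-anchors, so some cluster consists of anchors only. Comparing with this cluster shows that every non-singleton formula point has cost less than $18.1$, and that $\star$ has cost less than $14$ unless it is a singleton.

In particular, if the cluster of $\star$ has $h\ge1$ anchors and $n$ formula points, then $13h+15n<14(h+n)$, that is,

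$$n<h.\tag{7}$$

We show that every cluster has exactly one anchor. Suppose that a cluster $C$ has $h\ge2$ anchors and $n$ formula points. Then some other cluster has no anchor, and every anchor has average distance at most $17$ to it. So the anchors in $C$ also have cost less than $18.1$. For every anchor or formula point $x\in C$, we therefore have

$$E(x):=\sum_{y\in C\setminus\{x\}}\big(d(x,y)-18.1\big)<0.$$

Both of the following cases contradict this.

1. $\star\in C$. By (7), an anchor $x\in C$ has
$$E(x)=7.9(h-1)-1.1n-5.1\ge6.8(h-1)-5.1>0.$$

2. $\star\notin C$. For an anchor, $E(x)<0$ means $7.9(h-1)<1.1n$. This implies $n\ge8$ and $h\le n$. Now let $x$ be a variable in $C$ if there is one, and a clause in $C$ otherwise. In either case, at most three other formula points of $C$ are at distance less than $26$ from $x$. Hence
$$E(x)\ge7.9(n-4)-3\cdot4.1-1.1h\ge6.8n-43.9>0.$$

So every cluster has exactly one anchor. By (7), the cluster of $\star$ consists of $\star$ and its anchor only. Every clause $K$ has average distance $16$ to this cluster, and thus cost less than $17$:

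$$\sum_{y\in C(K)\setminus\{K\}}\big(d(K,y)-17\big)<0.$$

The only negative terms come from variables of $K$. There are at most three of them, each equal to $-3$, whereas a point at distance $26$ contributes $+9$. Hence $C(K)$ contains a variable of $K$, which we call $f(K)$, and no point at distance $26$ from $K$.

If two clauses have the same image $v$, they lie in the same cluster and therefore have a common literal. Since $v$ is their only common variable, they contain $v$ with the same sign. Thus $f$ is consistent and $\Phi$ is satisfiable. $\square$
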